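\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\edge}{\mathrm{edge}^{+}}
\newcommand{\wto}{\xrightarrow{\mathrm{(w)}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}\newcommand{\bM}{\bm{M}}\newcommand{\bR}{\bm{R}}
\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\tL}{\widetilde{\bm{L}}}
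\newcommand{\be}{\bm{e}}\newcommand{\bg}{\bm{g}}\newcommand{\bh}{\bm{h}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}\newcommand{\bone}{\bm{1}}

\title{A short proof of the phase transition for nonlinear Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Kunisky determined the limiting top eigenvalue and eigenvector overlap of the compressed nonlinear Laplacian, a matrix built from a spiked Gaussian matrix $\bY$ by adding $\diag(\sigma(\bY\bone))$. Their proof rests on the outlier theorem for full-rank deformations of Wigner matrices, which in the real case they obtain from a large deviation principle. We give a self-contained proof that uses no limit theorem for random matrices. Its core is a variational formula for the top eigenvalue of a deformed Gaussian matrix. The upper bound is a Gaussian comparison, and the lower bound is one application of the Schur complement formula at a real point above the spectrum. The same argument covers the subcritical, critical, and supercritical regimes. It also exposes a boundary case in which the original statement needs a correction.
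\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis (PCA) estimates a rank-one signal by the top eigenvector of a noisy matrix. Under Gaussian noise, it succeeds exactly when the signal strength passes a threshold, a transition of the kind discovered in \cite{BBP05}. If the entries of the signal tend to be positive, then the row sums of the matrix are informative too. Ma and Kunisky \cite{MK25} showed that placing a bounded function of the row sums on the diagonal can lower the threshold. This paper gives a simpler proof of their main theorem.

We begin with their model, normalized so that the spectrum is of constant order. Let $\GOE(N,1/n)$ be the law of a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ above it.

\begin{defn}[Sparse Biased PCA]\label{def:model}
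Let $p=p(n)$ satisfy $p\to0$ and $np/\log n\to\infty$. Let $\eta$ be a probability measure on $\R$ with mean $m_1>0$, second moment $m_2$, and finite third absolute moment. Choose $S\subseteq[n]$ either uniformly among sets of size $np$, or by including each index independently with probability $p$, and put $k:=|S|$. Let the $y_i$ be i.i.d.\ with law $\eta$ for $i\in S$ and zero for $i\notin S$. For a signal strength $\beta\ge0$ and an independent $\bW\sim\GOE(n,1/n)$, set
\[ \bx:=\by/\|\by\|,\qquad \bY:=\beta\bx\bx^\top+\bW. \]
(If $\by=\bm 0$, let $\bx$ be any fixed unit vector.)
\end{defn}

\begin{defn}[Compressed $\sigma$-Laplacian]
Let $\sigma:\R\to\R$ be bounded, non-decreasing, and Lipschitz. Let the columns of $\bV\in\R^{n\times(n-1)}$ be a fixed orthonormal basis of $\bone^\perp$. Applying $\sigma$ entrywise, set
\[ \bD:=\diag(\sigma(\bY\bone)),\qquad \tL:=\bV^\top(\bY+\bD)\bV. \]
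\end{defn}

An almost sure limit refers to a coupling of the models for different $n$. The coupling is left implicit in \cite{MK25}, where the strong law of large numbers is applied to the entries $(y_i)_{i\in S}$. We allow every coupling under which that law holds, in the sense that almost surely
\begin{equation}\label{eq:slln}
\frac1k\sum_{i\in S}\delta_{y_i}\wto\eta,\qquad \frac1k\sum_{i\in S}y_i^2\to m_2.
\end{equation}
This does not restrict $\eta$ or $p$, since one may take these entries to be the first $k$ terms of a single i.i.d.\ sequence. In particular, all limits below hold in probability with no convention at all. If $\eta$ has bounded support, then Hoeffding's inequality gives \eqref{eq:slln} for every coupling. For general $\eta$ some convention is necessary, as we show in Section~\ref{sec:coupling}.

\subsection{Summary of contributions}

We prove \cite[Theorem 1.8]{MK25}, with its eigenvector formula, its critical case, and its almost sure convergence. The probabilistic inputs are the Sudakov--Fernique inequality and standard concentration inequalities. The outlier theorem on which the original proof depends is replaced by Proposition~\ref{prop:goe}, whose complete proof takes less than a page. We need no asymptotic freeness, local law, or large deviation principle, and we never compute the limiting spectral distribution of $\tL$.

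We also find that the theorem as printed predicts an outlier in one boundary case where none exists. We determine the correct eigenvalue limit in that case, and prove the printed statement in all others.

\subsection{Characterization of outlier eigenvalues}

Let $y\sim\eta$ and $g\sim\cN(0,1)$ be independent, let $\nu$ be the law of $\sigma(g)$, and put
\[ b:=\sup\sigma,\qquad c:=\beta m_1/m_2,\qquad \rho:=\edge(\musc\boxplus\nu). \]
Thus $\rho$ is the right endpoint of the support of the free convolution of $\nu$ with the semicircle law. For $u>b$, define
\[
F(u):=\frac1{m_2}\E\left[\frac{y^2}{u-\sigma(cy+g)}\right],\qquad
H(u):=u+\E\left[\frac1{u-\sigma(g)}\right],
\]
so that
\[
F'(u)=-\frac1{m_2}\E\left[\frac{y^2}{(u-\sigma(cy+g))^2}\right],\qquad
H'(u)=1-\E\left[\frac1{(u-\sigma(g))^2}\right].
\]
Values at $u=b$ are limits from the right and may be infinite. The function $F$ decreases strictly to zero, and $H$ is strictly convex. For $s\ge0$, let
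\[ \theta(s):=\inf\{u>b: sF(u)<1\},\qquad \theta:=\theta(\beta). \]
Then $\theta$ is the solution of $\beta F(\theta)=1$ in $(b,\infty)$ if there is one, and is $b$ otherwise. It is the number called $\theta_\sigma(\beta)$ in \cite{MK25}.

\begin{thm}\label{thm:main}
Let $\bv_1$ be a unit top eigenvector of $\tL$, and let $q_n:=\langle\bx,\bV\bv_1\rangle^2$. Almost surely, as $n\to\infty$:
\begin{enumerate}
\item If $H'(\theta)\le0$, then $\lambda_1(\tL)\to\rho$ and $q_n\to0$.
\item If $H'(\theta)>0$ and $\theta>b$, then
\[ \lambda_1(\tL)\to H(\theta)>\rho,\qquad q_n\to\frac{H'(\theta)}{\beta^2|F'(\theta)|}>0. \]
\item If $H'(\theta)>0$ and $\theta=b$, then $\lambda_1(\tL)\to H(\theta)=\rho$. If also $\beta F(b)<1$, then $q_n\to0$.
\end{enumerate}
\end{thm}

The statement in \cite{MK25} consists of Case 1 and of Case 2 without the condition $\theta>b$. Its proof asserts that $H'(u)<0$ for some $u>b$ \cite[Section 3.4.2]{MK25}. When that is true, for instance when $\sigma$ attains its supremum, Case 3 is empty and the two statements are identical. It is not always true: Section~\ref{sec:boundary} gives an example of Case 3. The printed inequality $H(\theta)>\rho$ fails throughout that case, so Cases 1 and 2 are exactly the parameters for which the printed theorem holds. In Case 3 with $\beta F(b)=1$, we make no claim about the limit of $q_n$.

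\subsection{Proof techniques}

For a symmetric matrix $\bA$, define
\[ \Phi_n(\bA):=\min_{u>\lambda_1(\bA)}\left\{u+\frac1n\Tr(u-\bA)^{-1}\right\}. \]
The minimum exists because the objective diverges at both ends of its domain. All of the random matrix analysis is contained in the following estimate, which assumes nothing about the spectrum of $\bA$.

\begin{prop}\label{prop:goe}
For every $\eps>0$ there is $n_0(\eps)$ such that, for all $n\ge n_0(\eps)$, all $2\le N\le n$, all deterministic symmetric $\bA\in\R^{N\times N}$, and $\bZ\sim\GOE(N,1/n)$,
\[ \Phi_n(\bA)-4\eps\le\E\lambda_1(\bA+\bZ)\le\Phi_n(\bA). \]
\end{prop}

The simplification lies in the lower bound. Since $\Phi_n(\bA)$ is a minimum, it is enough to exhibit one good value of $u$, and the random matrix supplies one. We take a real $z$ just above its spectrum and check that, up to a small shift, $u=z-\frac1n\Tr(z-\bA-\bZ)^{-1}$ works. The resolvent is positive definite at such a point, so one-sided inequalities suffice. We do not have to solve a self-consistent equation or prove that it is stable.

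Following \cite{MK25}, we then vary the strength of the spike while keeping $\bD$ fixed. For $s\ge0$, set
\[ \bX_s:=\bD+s\bx\bx^\top,\qquad \bA_s:=\bV^\top\bX_s\bV,\qquad \tL_s:=\bA_s+\bV^\top\bW\bV, \]
so that $\tL=\tL_\beta$. The two summands of $\tL_s$ are independent, so Proposition~\ref{prop:goe} reduces the problem to a law of large numbers.

\begin{lemma}\label{lem:signal}
For $a\ge b$, let $\Lambda(a):=\inf_{u>a}H(u)$. Almost surely, for every $s\ge0$,
\[ \lambda_1(\bA_s)\to\theta(s),\qquad \Phi_n(\bA_s)\to\Lambda(\theta(s)). \]
\end{lemma}

The top eigenvalue therefore tends to $\inf_{u>\theta}H(u)$. We will see that $\rho=\inf_{u>b}H(u)$, so an outlier appears exactly when the constraint $u>\theta$ raises the infimum. The overlap is read off from the slope of $s\mapsto\Lambda(\theta(s))$ at $\beta$.

\subsection{Related work}

\paragraph{The original proof}
The argument of \cite{MK25} verifies the hypotheses of the outlier theorem of Capitaine, Donati-Martin, F\'eral, and F\'evrier \cite{CDFF11}, in a real version that follows from the large deviation principle of Boursier and Guionnet \cite{BG24}. We keep several elementary ideas from \cite{MK25}: compression to gain independence, the representation of $\bW\bone$ by i.i.d.\ Gaussians, the scalar equation for a rank-one perturbation, and variation of the spike to find the overlap. That paper credits the last idea to its reviewers, and it also appears in \cite[Theorem 2.9]{BCSvH24}. We prove everything that we use from this list.

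\paragraph{Variational formulas for spectral edges}
The statement of Proposition~\ref{prop:goe} is not new. Up to negligible terms, it is a special case of the two-sided bounds of Bandeira, Cipolloni, Schr\"oder, and van Handel \cite[Corollary 2.3]{BCSvH24}, combined with Lehner's formula \cite{Leh99}; see also \cite{Kun26}. Their far more general lower bound goes through a comparison with a free operator and ultracontractive estimates. The formula for $\rho$ in Lemma~\ref{lem:edge} is also known, from work of Biane \cite{Bia97}.

\paragraph{Gaussian comparison and Schur complements}
Our upper bound is a known argument. See \cite{DS01} for $\bA=\bm0$, \cite{Pen12} for finite rank, and \cite[Lemma D.1]{Pei26} for diagonal deformations. For Kronecker models, Collins and Yamagishi \cite{CY26} obtain Lehner-type upper bounds by this method, and Stojnic \cite{Sto26} studies their sharpness by random duality. The Schur complement identity in our lower bound is the usual starting point for deriving Pastur's equation \cite{Pas72}. Our contribution is its one-sided use at a single real point to produce a feasible $u$, which we have not seen elsewhere.

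\paragraph{The boundary regime}
Deformed Wigner matrices with $H'(b)>0$ are studied by Lee and Schnelli \cite{LS16}. Discontinuous transitions of the overlap in this regime are described in \cite{BBCR26}.

\section{Preliminaries}

\subsection{Notation}

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $u-\bA$ for $u\bI-\bA$, $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, and $\wto$ for weak convergence.

\subsection{Probability tools}

\begin{prop}[Sudakov--Fernique inequality with a drift \cite{Vit00}]\label{prop:sf}
Let $(P_t)$ and $(Q_t)$ be centered Gaussian processes with continuous paths on a compact metric space. Suppose that $\E(P_t-P_{t'})^2\le\E(Q_t-Q_{t'})^2$ for all $t,t'$. Then $\E\max_t\{a(t)+P_t\}\le\E\max_t\{a(t)+Q_t\}$ for every continuous deterministic function $a$.
\end{prop}

A matrix $\bZ\sim\GOE(N,1/n)$ has covariance
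\begin{equation}\label{eq:cov}
\E\big[(\bv^\top\bZ\bw)(\bv'^\top\bZ\bw')\big]=\frac1n\big(\langle\bv,\bv'\rangle\langle\bw,\bw'\rangle+\langle\bv,\bw'\rangle\langle\bw,\bv'\rangle\big),
\end{equation}
so its law is invariant under orthogonal conjugation. For deterministic $\bA$, the eigenvalue $\lambda_1(\bA+\bZ)$ is a $\sqrt{2/n}$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration \cite[Theorem 5.6]{BLM13} therefore gives
\begin{equation}\label{eq:conc}
\P\big(|\lambda_1(\bA+\bZ)-\E\lambda_1(\bA+\bZ)|>\eps\big)\le2e^{-n\eps^2/4}.
\end{equation}

\subsection{Linear algebra}

Let $\bB$ be symmetric. Let $\bB'$ be either its compression to a hyperplane or a matrix $\bB-\bw\bw^\top$. In both cases the eigenvalues interlace, $\lambda_j(\bB)\ge\lambda_j(\bB')\ge\lambda_{j+1}(\bB)$. Comparing the traces term by term gives
\begin{equation}\label{eq:interlace}
0\le\Tr(u-\bB)^{-1}-\Tr(u-\bB')^{-1}\le\frac1{u-\lambda_1(\bB)}\qquad\text{for }u>\lambda_1(\bB).
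\end{equation}

\subsection{Free probability}

Free convolution enters only through the definition of $\rho$. For a compactly supported probability measure $\kappa$, let $G_\kappa(z):=\int(z-t)^{-1}\,d\kappa(t)$. By the additivity of $R$-transforms that defines it, $\mu:=\musc\boxplus\nu$ is the compactly supported probability measure with $G_\mu^{-1}(w)=w+G_\nu^{-1}(w)$ for small $w>0$. Taking $w=G_\nu(u)$ gives $G_\mu(H(u))=G_\nu(u)$ for large $u$. In other words,
\[ H(u)=u+G_\nu(u)\qquad\text{and}\qquad\omega(z):=z-G_\mu(z) \]
are inverse functions near $+\infty$.

\begin{lemma}\label{lem:edge}
We have $\rho=\inf_{u>b}H(u)=\Lambda(b)$.
\end{lemma}

\begin{proof}
The function $G_\kappa$ is real-analytic on $(\edge(\kappa),\infty)$. It has no real-analytic continuation to a longer half-line, since Stieltjes inversion would then show that $\kappa$ has no mass near $\edge(\kappa)$. As $\edge(\nu)=b$, the maximal half-lines for $H$ and $\omega$ are $(b,\infty)$ and $(\rho,\infty)$.

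On $(\rho,\infty)$ we have $\omega'\ge1$, so $\omega$ has a real-analytic inverse, which continues $H$. Hence $\omega(z)>b$ and $H(\omega(z))=z$ for all $z>\rho$, and so $\Lambda(b)\le\rho$. Conversely, by strict convexity the set $\{u>b:H'(u)>0\}$ is a half-line, which $H$ maps onto $(\Lambda(b),\infty)$. The inverse of this map is real-analytic and continues $\omega$. Hence $\rho\le\Lambda(b)$.
\end{proof}

\section{Random matrix analysis}

\subsection{Deformed Gaussian matrices: Proof of Proposition~\ref{prop:goe}}

\begin{proof}[Proof of the upper bound]
Let $\bh\sim\cN(\bm0,\bI_N/n)$. By \eqref{eq:cov}, for unit vectors $\bv$ and $\bw$,
\[
\E(\bv^\top\bZ\bv-\bw^\top\bZ\bw)^2=\frac4n\big(1-\langle\bv,\bw\rangle^2\big)\le\frac8n\big(1-\langle\bv,\bw\rangle\big)=\E\big(2\langle\bh,\bv\rangle-2\langle\bh,\bw\rangle\big)^2.
\]
Fix $u>\lambda_1(\bA)$. Applying Proposition~\ref{prop:sf} and then completing the square, we get
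\begin{align*}
\E\lambda_1(\bA+\bZ)&\le\E\max_{\|\bv\|=1}\big\{u-\bv^\top(u-\bA)\bv+2\langle\bh,\bv\rangle\big\}\\
&\le u+\E\,\bh^\top(u-\bA)^{-1}\bh=u+\frac1n\Tr(u-\bA)^{-1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound]
By orthogonal invariance, we may assume that $\bA=\diag(a_1,\dots,a_N)$. Put
\[ \bM:=\bA+\bZ,\qquad z:=\E\lambda_1(\bM)+2\eps. \]
Let $\bM^{(i)}$ be $\bM$ with row and column $i$ removed, and let $\bw_i$ be column $i$ of $\bM$ without its diagonal entry. Set $\bR^{(i)}:=(z-\bM^{(i)})^{-1}$ if $\lambda_1(\bM^{(i)})\le z-\eps$, and $\bR^{(i)}:=\bm0$ otherwise. Then $\bm0\preceq\bR^{(i)}\preceq\eps^{-1}\bI$, and $\bR^{(i)}$, $\bw_i$, and $Z_{ii}$ are independent. Define
\[ \xi_i:=Z_{ii}+\bw_i^\top\bR^{(i)}\bw_i-\frac1n\Tr\bR^{(i)}. \]
For $t\ge0$ we have $\E e^{-t(g^2-1)}=e^t(1+2t)^{-1/2}\le e^{t^2}$. Conditioning on $\bR^{(i)}$ and diagonalizing it, we obtain
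\[ \E e^{-\sqrt n\,\xi_i}\le\E\exp\Big(1+\frac1n\Tr\big[(\bR^{(i)})^2\big]\Big)\le e^{1+\eps^{-2}}, \]
so $\P(\xi_i<-\eps)\le e^{1+\eps^{-2}-\eps\sqrt n}$. Choose $n_0(\eps)\ge\eps^{-2}$ such that $ne^{1+\eps^{-2}-\eps\sqrt n}+2e^{-n\eps^2/4}<1$ for all $n\ge n_0(\eps)$. By \eqref{eq:conc} and a union bound, there is then a realization of $\bZ$ with
\[ \lambda_1(\bM)\le z-\eps\qquad\text{and}\qquad\xi_i\ge-\eps\ \text{ for all }i. \]

Fix this realization. Let $\bR:=(z-\bM)^{-1}$, which is positive definite, and let $r:=\frac1n\Tr\bR$. Interlacing gives $\bR^{(i)}=(z-\bM^{(i)})^{-1}$, and \eqref{eq:interlace} gives $\frac1n\Tr\bR^{(i)}\ge r-\frac1{n\eps}\ge r-\eps$. Put $u:=z-r+2\eps$. By the Schur complement formula, for every $i$,
\[
0<\frac1{R_{ii}}=z-a_i-Z_{ii}-\bw_i^\top\bR^{(i)}\bw_i=z-a_i-\xi_i-\frac1n\Tr\bR^{(i)}\le u-a_i.
\]
Thus $u>\lambda_1(\bA)$ and $(u-a_i)^{-1}\le R_{ii}$. Summing over $i$ gives
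\[ \Phi_n(\bA)\le u+\frac1n\sum_{i=1}^N\frac1{u-a_i}\le u+r=\E\lambda_1(\bM)+4\eps.\qedhere \]
\end{proof}

\subsection{Analysis of the signal matrix: Proof of Lemma~\ref{lem:signal}}

We first record the law of large numbers that we need. Write $\bD=\diag(d_1,\dots,d_n)$.

\begin{lemma}\label{lem:lln}
Almost surely, $k/n\to0$, $\max_id_i\to b$, and, for all $u>b$,
\[ u+\frac1n\Tr(u-\bD)^{-1}\to H(u),\qquad \bx^\top(u-\bD)^{-1}\bx\to F(u). \]
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $\bW\bone$ has covariance $\bI+\bone\bone^\top/n$. So $\bg:=(\bI+\bone\bone^\top/n)^{-1/2}\bW\bone$ is a standard Gaussian vector independent of $(S,\by)$, and
\[
d_i=\sigma(c_ny_i+g_i+\tau_n),\qquad c_n:=\beta\,\frac{\sum_jy_j}{\sum_jy_j^2},\qquad \tau_n:=\frac{\sqrt2-1}{n}\sum_jg_j.
\]
Almost surely $c_n\to c$ by \eqref{eq:slln}. Also $\tau_n\to0$ and $k/(np)\to1$ almost surely, by Chernoff bounds and the Borel--Cantelli lemma. We claim that, almost surely,
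\begin{equation}\label{eq:pairs}
\frac1n\sum_{i=1}^n\delta_{(y_i,g_i)}\wto\delta_0\otimes\cN(0,1),\qquad
\frac1k\sum_{i\in S}\delta_{(y_i,g_i)}\wto\eta\otimes\cN(0,1).
\end{equation}
It suffices to test against countably many continuous $\varphi$ with $|\varphi|\le1$. Given $(S,\by)$, the conditional means of the two averages of $\varphi(y_i,g_i)$ have the required limits, by $k/n\to0$ and by \eqref{eq:slln} respectively. By Hoeffding's inequality, each average deviates from its conditional mean by more than $\eps$ with conditional probability at most $2e^{-k\eps^2/2}$. Eventually $k\ge np/2$, and $e^{-np\eps^2/4}$ is summable, so Borel--Cantelli proves \eqref{eq:pairs}.

By Slutsky's theorem and the continuity of $\sigma$, the first limit in \eqref{eq:pairs} gives $\frac1n\sum_i\delta_{d_i}\wto\nu$. Since $d_i\le b=\edge(\nu)$, the claims about the maximum and the trace follow. In the same way, $\frac1k\sum_{i\in S}\delta_{(y_i,d_i)}$ converges weakly to the law of $(y,\sigma(cy+g))$. Under these measures $y^2$ is uniformly integrable by \eqref{eq:slln}, and hence so is $y^2/(u-d)\le y^2/(u-b)$. Therefore
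\[ \bx^\top(u-\bD)^{-1}\bx=\frac{k}{\|\by\|^2}\cdot\frac1k\sum_{i\in S}\frac{y_i^2}{u-d_i}\to F(u).\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
We argue deterministically on the event of Lemma~\ref{lem:lln}. Fix $s\ge0$.

\emph{The top eigenvalue.} For $u>b$, conjugating $u-\bX_s$ by $(u-\bD)^{-1/2}$ shows that
\[ \lambda_1(\bX_s)<u\quad\Longleftrightarrow\quad s\,\bx^\top(u-\bD)^{-1}\bx<1. \]
The quantity on the right tends to $sF(u)$, which is below $1$ for $u>\theta(s)$ and above $1$ for $b<u<\theta(s)$. Together with $\lambda_1(\bX_s)\ge\max_id_i\to b$, this gives $\lambda_1(\bX_s)\to\theta(s)$.

The matrix $\bX_s$ is block diagonal, with one block indexed by $S$ and all other blocks of size one. So it has a unit top eigenvector $\bv$ with at most $k$ non-zero entries, and then $\langle\bv,\bone/\sqrt n\rangle^2\le k/n\to0$. Thus $\bv$ is within $o(1)$ of a unit vector in $\bone^\perp$. As $\|\bX_s\|$ is bounded, $\lambda_1(\bX_s)-o(1)\le\lambda_1(\bA_s)\le\lambda_1(\bX_s)$. Hence $\lambda_1(\bA_s)\to\theta(s)$.

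\emph{The minimum.} Let $H_n(u):=u+\frac1n\Tr(u-\bA_s)^{-1}$. Apply \eqref{eq:interlace} with $\bB=\bX_s$, once with $\bB'=\bA_s$ and once with $\bB'=\bD$. With Lemma~\ref{lem:lln}, this shows that $H_n(u)\to H(u)$ for every $u>\theta(s)$. Hence $\limsup\Phi_n(\bA_s)\le\Lambda(\theta(s))$.

The minimizers $u_n$ of $H_n$ satisfy $\lambda_1(\bA_s)<u_n\le\Phi_n(\bA_s)$, so they are bounded. Pass to a subsequence along which $\Phi_n(\bA_s)$ tends to its lower limit and $u_n\to u_*\ge\theta(s)$. Since $H_n'\le1$, for every $\delta>0$ we eventually have
\[
\Phi_n(\bA_s)=H_n(u_n)\ge H_n(u_*+\delta)-(u_*+\delta-u_n)\longrightarrow H(u_*+\delta)-\delta\ge\Lambda(\theta(s))-\delta.
\]
Letting $\delta\downarrow0$ finishes the proof.
\end{proof}

\subsection{Largest eigenvalue: Proof of Theorem~\ref{thm:main}, eigenvalue part}

\begin{proof}
By \eqref{eq:cov}, $\bV^\top\bW\bV$ has law $\GOE(n-1,1/n)$ and is uncorrelated with $\bW\bone$, because $\bV^\top\bone=\bm0$. It is therefore independent of $(\by,\bW\bone)$, and so of $\bA_s$. Conditioning on $\bA_s$ and using Proposition~\ref{prop:goe} and \eqref{eq:conc}, we find
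\[ \P\big(|\lambda_1(\tL_s)-\Phi_n(\bA_s)|>5\eps\big)\le2e^{-n\eps^2/4}\qquad\text{for }n\ge n_0(\eps). \]
By Borel--Cantelli and Lemma~\ref{lem:signal}, almost surely
\begin{equation}\label{eq:limit}
\lambda_1(\tL_s)\to f(s):=\Lambda(\theta(s))\qquad\text{for all }s\ge0\text{ with }s-\beta\in\mathbb{Q}.
\end{equation}
By the convexity of $H$ and Lemma~\ref{lem:edge}, for $a\ge b$,
\begin{equation}\label{eq:Lambda}
\Lambda(a)=\begin{cases}\rho&\text{if }H'(a)\le0,\\ H(a)&\text{if }H'(a)>0.\end{cases}
\end{equation}
Taking $s=\beta$ and $a=\theta$ gives the limit in all three cases. In Case 2, $H$ takes values below $H(\theta)$ just to the left of $\theta$, so $H(\theta)>\rho$. In Case 3, $H(\theta)=\Lambda(b)=\rho$.
\end{proof}

\subsection{Eigenvector analysis: Proof of Theorem~\ref{thm:main}, eigenvector part}

\begin{proof}
Using $\bv_1$ as a test vector gives $\lambda_1(\tL_{\beta+t})\ge\lambda_1(\tL)+tq_n$. By \eqref{eq:limit}, almost surely every limit point $q\in[0,1]$ of $(q_n)$ satisfies
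\begin{equation}\label{eq:slope}
tq\le f(\beta+t)-f(\beta)\qquad\text{for all rational }t\ge-\beta.
\end{equation}

\emph{Case 1.} For $t>0$ we have $\lambda_1(\bA_{\beta+t})\le\lambda_1(\bA_\beta)+t$, so $\theta(\beta+t)\le\theta+t$ by Lemma~\ref{lem:signal}. Since $\Lambda$ is non-decreasing, for rational $t>0$,
\[ q\le\frac{\Lambda(\theta+t)-\Lambda(\theta)}{t}\le\max\{H'(\theta+t),0\}. \]
The last inequality follows from \eqref{eq:Lambda} if $H'(\theta+t)\le0$. Otherwise it follows from the tangent line bound $H(u)\ge H(\theta+t)-tH'(\theta+t)$ for $u>\theta$. As $t\downarrow0$ we have $H'(\theta+t)\to H'(\theta)\le0$, so $q=0$.

\emph{Case 2.} Here $\beta>0$, and for $s$ near $\beta$ we have $\theta(s)=F^{-1}(1/s)$ and $f(s)=H(\theta(s))$. So $f$ is differentiable at $\beta$. Letting $t\to0$ from both sides in \eqref{eq:slope} gives
\[ q=f'(\beta)=\frac{H'(\theta)}{\beta^2|F'(\theta)|}>0. \]

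\emph{Case 3.} If $\beta F(b)<1$, then $\theta(\beta+t)=b$ for small $t>0$. So $f(\beta+t)=f(\beta)$, and \eqref{eq:slope} gives $q=0$.
\end{proof}

\section{Specific models}

The two examples below are not part of the proof. They explain the two places where our statement is more explicit than that of \cite{MK25}.

\subsection{A nonlinearity in the boundary case}\label{sec:boundary}

Take $\sigma(t)=2\tanh(t/2)$, $\eta=\delta_1$, and $\beta=1/2$. Then $b=2$ and $(b-\sigma(t))^{-1}=(1+e^t)/4$, so
\[
\beta F(b)=\frac{1+e}{8}<1,\qquad
\E\left[\frac1{(b-\sigma(g))^2}\right]=\frac{1+2\sqrt e+e^2}{16}<1.
\]
Hence $\theta=b$ and $H'(\theta)>0$. The statement in \cite{MK25} predicts an outlier and a positive overlap. By Case 3 of Theorem~\ref{thm:main}, in fact $\lambda_1(\tL)\to\rho$ and $q_n\to0$.

\subsection{Heavy-tailed signals drawn independently in each dimension}\label{sec:coupling}

Almost sure convergence can fail without \eqref{eq:slln}. Let the models for different $n$ be independent, with $k=\lceil\log^2n\rceil$, $\eta((t,\infty))=t^{-4}$ for $t\ge1$, $\beta=5$, and $\sigma(t)=\min\{\max\{t,0\},5\}$. Let $j:=\min S$. The event
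\[ y_j>k^2,\qquad\sum_{i\ne j}y_i\le3k,\qquad(\bW\bone)_j>1 \]
has probability at least a constant times $k^{-8}$. This is not summable, so almost surely the event occurs infinitely often. The same holds with the last condition replaced by $(\bW\bone)_j<-6$.

Along both subsequences, $\bx-\be_j\to\bm0$ in $\ell^1$, where $\be_j$ is the $j$th basis vector. So $d_j$ is eventually $5$ along the first and $0$ along the second. It follows that $\lambda_1(\bA_\beta)\ge10-o(1)$ along the first and $\lambda_1(\bA_\beta)\le5+o(1)$ along the second. Proposition~\ref{prop:goe} with $\bA=\bm0$ and \eqref{eq:conc} give $\|\bW\|\le2+o(1)$ almost surely. Hence $\limsup\lambda_1(\tL)\ge8$ and $\liminf\lambda_1(\tL)\le7$.

\end{document}
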